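# Reversible update orders and the convergence of the alternating direction method for monotone variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more blocks the alternating direction method can diverge, and it is usually repaired by a descent or correction step. We ask which arrangements of the plain block steps and multiplier steps need no repair. Call a schedule *safe* if, on every separable monotone variational inequality with a primal-dual solution and constraint blocks of full column rank, the iterates converge almost surely and have bounded second moments whenever the multiplier step sizes, one per constraint, are below a problem-independent bound. For schedules generated by a finite Markov chain, which include all periodic ones, we prove that safety requires three conditions. The schedule has no memory, the blocks follow a reversible random walk, and the multiplier steps are balanced against the resistance curvature of that walk. The conditions are sufficient when the curvature is positive. This proviso is automatic for two blocks, and for three blocks if no block is updated twice in a row. For three or more blocks, every finite-state schedule with bounded waiting times fails on some linear strongly monotone problem for all small step sizes, even if a single step size is used.

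**Keywords.** variational inequalities; alternating direction method; update order; reversible Markov chain; global convergence.

**AMS Subject Classification:** 90C33, 65K15, 60J10

## 1 Introduction

We study the variational inequality (VI) with $N\ge 2$ separable operators: find $x^*\in\Omega$ such that

$$\sum_{i=1}^N (x_i-x_i^*)^\top f_i(x_i^*)\ge 0\quad\forall x\in\Omega,\qquad \Omega=\Big\{x \,\Big|\, x_i\in\mathcal X_i,\ \sum_{i=1}^N A_ix_i=b\Big\}. \tag{1}$$

Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, each $f_i:\mathcal X_i\to\mathbb R^{n_i}$ is continuous and monotone, and each $A_i\in\mathbb R^{m\times n_i}$ has full column rank. Write $Ax=\sum_iA_ix_i$ and $\mathcal W=\prod_i\mathcal X_i\times\mathbb R^m$. Let $\mathcal W^*$ be the set of all $w^*=(x^*,\lambda^*)\in\mathcal W$ with

$$Ax^*=b,\qquad (x_i-x_i^*)^\top\big(f_i(x_i^*)-A_i^\top\lambda^*\big)\ge0\quad\forall x_i\in\mathcal X_i,\ i=1,\dots,N. \tag{2}$$

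We always assume that $\mathcal W^*\neq\emptyset$.

The alternating direction method (ADM) of Gabay and Mercier [7] and Gabay [6] is built from two operations. Given a penalty $\beta>0$, a *block step* on block $i$ changes only $x_i$, so that the new vector $x^+$ satisfies $x_i^+\in\mathcal X_i$ and

$$(x_i'-x_i^+)^\top\big\{f_i(x_i^+)-A_i^\top[\lambda-\beta(Ax^+-b)]\big\}\ge0\quad\forall x_i'\in\mathcal X_i. \tag{3}$$

This subproblem is strongly monotone and has a unique solution [5]. A *multiplier step* is

$$\lambda^+=\lambda-\beta\Gamma(Ax-b),\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m). \tag{4}$$

The classical method updates the blocks in the order $1,\dots,N$ and then applies (4) with $\Gamma=I$. It converges for $N=2$. For $N=3$ it need not converge, as Chen et al. [1] showed, even if $A_3=I$ [19].

One response is to change the operations. He [9] and He et al. [10] add a correction step. Liu [12], whose three-block problem is our starting point, replaces the subproblems by projections and moves along a descent direction of the distance to the solutions.

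Another response is to keep (3) and (4) and change their order or the step size. Hong and Luo [11] use a small problem-dependent step for convex programs with an error bound. Symmetric sweeps work for programs whose repeated blocks are linear or quadratic [16, 18]. Randomly permuted sweeps converge in expectation on nonsingular linear systems [17]. Uniform independent sampling of blocks with a reduced step works for convex programs [8], and it is closely related to Point-SAGA [3]. Random walks have been used for smooth consensus problems [13]. Each of these results concerns a particular type of order. Ryu [15] classifies a different family, the fixed splittings that use each resolvent once.

This paper asks which arrangements of (3) and (4) solve every problem (1), with a bound on the step sizes that does not depend on the problem. We consider all schedules generated by a finite Markov chain. Theorem 4.1 shows that three explicit conditions are necessary:

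* the next move depends on the past only through the current block;
* the resulting random walk on the blocks is reversible;
* the multiplier steps satisfy two balance equations, one of which involves the resistance curvature [4] of the walk.

If one of them fails, the expected norm of the iterates grows exponentially on some linear strongly monotone problem, with $\Gamma$ diagonal and as small as we please. Theorem 3.1 shows that the conditions are sufficient if the curvature is positive. For three blocks this decides every finite-state schedule outside one explicit family of walks on a path. Theorem 4.2 treats a common step size $\Gamma=\gamma I$. There the order of the blocks, with repetitions deleted, must still be a reversible Markov chain, and the balance equations are still necessary for schedules without memory.

Thus, for three blocks, neither repeated sweeps nor symmetric sweeps nor random permutations can replace the descent step under a problem-independent bound on the step size. A coin can replace it: move to one of the other two blocks at random, and apply (4) with $\Gamma=\frac12 I$ after every block step.

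Section 2 defines schedules and the three conditions. Section 3 states the algorithm and proves convergence. Section 4 proves necessity, and Section 5 lists what remains open.

## 2 Preliminaries

A *schedule* is an irreducible Markov chain $(\xi_t)$ on a finite set $\Xi$, in which each state carries a block $i(\xi)\in\{1,\dots,N\}$ and a flag $\tau(\xi)\in\{0,1\}$. At time $t$ we update block $i_t=i(\xi_t)$, and then we update the multiplier if $\tau_t=\tau(\xi_t)=1$. We assume that every block occurs and that some flag equals $1$. Repeating a block step with the same multiplier changes nothing, so we also assume that

$$i_{t+1}=i_t\ \Longrightarrow\ \tau_t=1. \tag{5}$$

A deterministic periodic schedule is a chain that runs around a cycle. For randomly permuted sweeps, a state is a permutation together with a position in it.

Unless an initial state is specified, the chain is stationary. Put

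$$\pi_i=\mathbb P(i_t=i),\qquad C_{ij}=\mathbb P(i_t=i,\ i_{t+1}=j),\qquad \rho=\mathbb P(\tau_t=1),$$

$$M_{ij}=\mathbb P(i_t=i,\ i_{t+1}=j\mid\tau_t=1),\qquad \mu^-=M\mathbf 1,\qquad \mu^+=M^\top\mathbf 1.$$

So $\mu^-$ and $\mu^+$ are the laws of the blocks just before and just after a multiplier step. The matrices

$$L=\operatorname{diag}(\pi)-C,\qquad D=M-\mu^-(\mu^+)^\top$$

have zero row and column sums. By irreducibility, $L$ has rank $N-1$.

Suppose that $C$ is symmetric, and let $G$ be the pseudoinverse of $L$, so that $LG=GL=I-\frac1N\mathbf 1\mathbf 1^\top$. The *resistance curvature* of Devriendt and Lambiotte [4] is

$$\kappa_i=1-\frac12\sum_jC_{ij}\,(e_i-e_j)^\top G(e_i-e_j). \tag{6}$$

Here $(e_i-e_j)^\top G(e_i-e_j)$ is the effective resistance between $i$ and $j$ in the network with conductances $C_{ij}$.

Let $\mathcal F_t=\sigma(i_0,\tau_0,\dots,i_{t-1},\tau_{t-1},i_t)$. Our three conditions are the following.

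**(M)** The conditional law of $(\tau_t,i_{t+1})$ given $\mathcal F_t$ depends only on $i_t$.

**(R)** $C$ is symmetric.

**(B)** $\mu^-+\mu^+=2\kappa$, and $D$ is symmetric.

**Lemma 2.1** Assume (R), and let $g=(G_{11},\dots,G_{NN})^\top$. Then

$$2\kappa=Lg+\tfrac2N\mathbf 1. \tag{7}$$

If $N=2$, then $\kappa=(\frac12,\frac12)$. If $N=3$ and $\{i,j,k\}=\{1,2,3\}$, then

$$\kappa_i=\frac{C_{jk}(C_{ij}+C_{ik})}{2\Sigma},\qquad \Sigma=C_{12}C_{13}+C_{12}C_{23}+C_{13}C_{23}. \tag{8}$$

**Proof.** The sum in (6) is

$$\sum_jC_{ij}(G_{ii}+G_{jj}-2G_{ij})=2(LG)_{ii}-(Lg)_i=2-\tfrac2N-(Lg)_i,$$

which gives (7). The effective resistance between $i$ and $j$ is $1/C_{12}$ for $N=2$, and $(C_{ik}+C_{jk})/\Sigma$ for $N=3$. Substitution in (6) gives the other two formulas. ∎

The remaining notation is used in Section 4. For functions on $\Xi$ put $\langle\varphi,\psi\rangle=\mathbb E\,\varphi(\xi_t)\overline{\psi(\xi_t)}$ and

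$$(R\varphi)(\xi)=\mathbb E[\varphi(\xi_t)\mid\xi_{t+1}=\xi],\qquad R_1\varphi=R(\tau\varphi),\qquad \Delta=I-R.$$

Let $1_k$ be the indicator of $\Xi_k=\{\xi\mid i(\xi)=k\}$. We identify $h\in\mathbb R^N$ with the function $\sum_kh_k1_k$, and denote the space of these functions by $\mathcal B$. Then

$$\langle\Delta h,h'\rangle=h^\top Lh',\qquad \langle R_1h,h'\rangle=\rho\,h^\top Mh'\qquad(h,h'\in\mathcal B). \tag{9}$$

Let $\mathcal H$ be the smallest real linear space of functions that contains $1$ and is invariant under $R$, $R_1$ and multiplication by each $1_k$. Its complexification is $\mathcal H_{\mathbb C}$.

**Lemma 2.2** The following statements hold.

(a) The kernel of $\Delta$ consists of the constants, and $\Delta\mathcal H$ consists of the elements of $\mathcal H$ with mean zero.

(b) $(1-1_k)\Delta$ is a bijection of $(1-1_k)\mathcal H$.

(c) If $\varphi$ vanishes outside $\Xi_k$, then $1_k(\Delta+R_1)\varphi=\varphi$.

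(d) For $F\in\mathcal F_t$, the function $\xi\mapsto\mathbb P(F\mid\xi_t=\xi)$ belongs to $\mathcal H$.

**Proof.** The matrix $R$ is stochastic and irreducible. So its fixed vectors are constant, and its proper principal submatrices have spectral radius less than one. This gives (a) and (b), by counting dimensions. Since $\Delta+R_1=I-R(1-\tau)$, (c) follows from (5). If $F$ prescribes all of $i_0,\tau_0,\dots,i_t$, the Markov property expresses the function in (d) as a product of operators $1_k$, $R_1$ and $R-R_1$ applied to $1$. A general $F$ is a disjoint union of such events. ∎

## 3 Algorithm and convergence

**Algorithm 3.1**

Step 0: Choose $\beta>0$, a positive diagonal matrix $\Gamma$, a point $w^0=(x^0,\lambda^0)\in\mathcal W$ and a state $\xi_0$. Set $t:=0$.

Step 1: Obtain $x^{t+1}$ from $(x^t,\lambda^t)$ by the block step (3) on block $i_t$.

Step 2: Set $\lambda^{t+1}=\lambda^t-\tau_t\beta\Gamma(Ax^{t+1}-b)$.

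Step 3: Draw $\xi_{t+1}$, set $t:=t+1$, and return to Step 1.

**Definition 3.1** A schedule is *safe* if there is $\gamma_0>0$ with the following property. For every problem (1), every $\beta>0$, every diagonal $\Gamma$ with entries in $(0,\gamma_0]$ and every start $(w^0,\xi_0)$, we have $\sup_t\mathbb E\|w^t\|^2<\infty$, and $w^t$ converges almost surely to a point of $\mathcal W^*$. The schedule is *scalar-safe* if this is required only for $\Gamma=\gamma I$.

The stationary law is a mixture, with positive weights, of the laws started from the individual states. Hence it is enough to check the definition for the stationary chain, and both properties depend only on the stationary law of $(i_t,\tau_t)_{t\ge0}$.

We now construct a distance to the solutions that decreases in expectation. Assume (R) and (B). For $a\in\mathbb R^N$ with $\sum_ka_k=0$, $\ell\in\mathbb R$ and $\gamma>0$, define

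$$\sigma_j(a)=(e_j-\mu^+)^\top Ga,\qquad q(a)=a^\top GDGa,$$

$$\Phi_j^\gamma(a,\ell)=a^\top Ga+\frac{\ell^2}{\gamma\rho}+2\ell\,\sigma_j(a)+\gamma\rho\,q(a), \tag{10}$$

$$\theta_j=\mu_j^-+\rho\sum_k\big[C_{jk}\,q(e_j-e_k)-2M_{jk}\,\sigma_k(e_j-e_k)\big].$$

**Lemma 3.1** Assume (R) and (B). Fix $j$, $a$, $\ell$ and $s\in\mathbb R$. Let $(\tau,k)$ have the law of $(\tau_t,i_{t+1})$ given $i_t=j$, and put $a^+=a+s(e_j-e_k)$ and $\ell^+=\ell-\gamma\tau s$. Then

$$\pi_j\big[\mathbb E\,\Phi_k^\gamma(a^+,\ell^+)-\Phi_j^\gamma(a,\ell)\big]=-2(a_j+s)(\ell-s)-(2\kappa_j-\gamma\theta_j)s^2. \tag{11}$$

**Proof.** For any function $\varphi$ of the next block,

$$\pi_j\mathbb E\varphi(k)=\sum_kC_{jk}\varphi(k),\qquad \pi_j\mathbb E[\tau\varphi(k)]=\rho\sum_kM_{jk}\varphi(k).$$

Also $\sum_kC_{jk}(e_j-e_k)=Le_j$. We compute $\pi_j$ times the expected change of each term of (10). By (6), the first two terms contribute

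$$2sa_j+(2-2\kappa_j)s^2\qquad\text{and}\qquad \mu_j^-(-2\ell s+\gamma s^2).$$

For the third term, note that

$$\sigma_k(a^+)-\sigma_j(a)=-(e_j-e_k)^\top Ga-s(e_j-e_k)^\top G(e_j-e_k)+s(e_j-\mu^+)^\top G(e_j-e_k).$$

By (B), it follows that

$$\pi_j\mathbb E[\sigma_k(a^+)-\sigma_j(a)]=-a_j-(2-2\kappa_j)s+(1-\mu_j^+)s=-(a_j+s)+\mu_j^-s.$$

Since $\sum_kM_{jk}\sigma_k(a)=(DGa)_j$, the third term contributes

$$-2\ell(a_j+s)+2\mu_j^-\ell s-2\gamma\rho s(DGa)_j-2\gamma\rho s^2\sum_kM_{jk}\sigma_k(e_j-e_k).$$

Since $D$ is symmetric and $LGD=D$, the fourth term contributes

$$2\gamma\rho s(DGa)_j+\gamma\rho s^2\sum_kC_{jk}q(e_j-e_k).$$

The four contributions add up to (11). ∎

**Theorem 3.1** Suppose that (M), (R) and (B) hold and that $\kappa_j>0$ for all $j$. Then the schedule is safe. One may take any $\gamma_0$ such that, for all $j$ and all $\gamma\in(0,\gamma_0]$, the form $\Phi_j^\gamma$ is positive definite and $\gamma\theta_j<2\kappa_j$.

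**Proof.** The matrix $G$ is positive definite on vectors with zero sum, and

$$|2\ell\sigma_j(a)|\le\frac{\ell^2}{2\gamma\rho}+2\gamma\rho\,\sigma_j(a)^2.$$

So every sufficiently small $\gamma_0$ has the stated properties.

Fix $w^*\in\mathcal W^*$ and define the following vectors of $\mathbb R^m$:

$$u_k^t=\sqrt\beta A_k(x_k^t-x_k^*),\qquad \ell^t=\frac{\lambda^t-\lambda^*}{\sqrt\beta},\qquad s^t=\sum_ku_k^{t+1}=\sqrt\beta\,(Ax^{t+1}-b).$$

Let $j=i_t$. Put $a_k^t=u_k^t$ for $k\ne j$, and $a_j^t=-\sum_{k\ne j}u_k^t$. In each of the $m$ coordinates,

$$u^{t+1}=a^t+s^te_j,\qquad a^{t+1}=a^t+s^t(e_j-e_{i_{t+1}}), \tag{12}$$

and moreover $\ell^{t+1}=\ell^t-\tau_t\Gamma s^t$. Take $x_j'=x_j^*$ in (3) and $x_j=x_j^{t+1}$ in (2). Adding the two inequalities and using the monotonicity of $f_j$, we get

$$(a_j^t+s^t)^\top(\ell^t-s^t)\ge0.$$

Let $\Psi_t(w^*)$ be the sum of $\Phi_{i_t}^{\gamma}(a^t,\ell^t)$ over the $m$ coordinates, each taken with its own step size. The vectors $a^t,\ell^t,s^t$ are $\mathcal F_t$-measurable. So (M) and Lemma 3.1 give a constant $\delta>0$ with

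$$\mathbb E[\Psi_{t+1}(w^*)\mid\mathcal F_t]\le\Psi_t(w^*)-\delta\|s^t\|^2. \tag{13}$$

Hence $\Psi_t(w^*)$ converges almost surely, and $\sum_t\mathbb E\|s^t\|^2<\infty$. By (12) and the rank assumption, $w^t$ is bounded almost surely and in mean square.

We finish with the stochastic Fejér argument (cf. [2]). The functions $w^*\mapsto\Psi_t(w^*)^{1/2}$ have a common Lipschitz constant. By using a countable dense subset of $\mathcal W^*$, we see that almost surely $\Psi_t(w^*)$ converges for all $w^*\in\mathcal W^*$ at once. Almost surely $s^t\to0$. Since $u_{i_t}^{t+1}-u_{i_t}^t=s^t-s^{t-1}$, this gives $w^{t+1}-w^t\to0$.

Fix a finite path of the chain that has positive probability and visits every block. Almost surely it is traversed infinitely often. Along a subsequence of the starting times of these traversals, $w^t$ converges to some $\bar w$, and so do all the iterates within the traversals. Passing to the limit in (3) for each block, and using $s^t\to0$, we obtain $\bar w\in\mathcal W^*$. Then $\Psi_t(\bar w)$ tends to zero along the subsequence, and hence along the whole sequence. By (12), $w^t\to\bar w$. ∎

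**Remark 3.1** Under (B), $\kappa_j>0$ means that block $j$ is, with positive probability, updated just before or just after a multiplier step. Theorem 3.1 covers the following schedules.

(a) Choose the blocks independently and uniformly, with $\tau_t\equiv1$. Then $\kappa_j=1/N$ and $\theta_j=(2N-1)/N$, and (10) is positive definite for $\gamma<1/(N-1)$. So all step sizes below $2/(2N-1)$ are allowed. The choice $\gamma=1/N$ is a dual form of Point-SAGA [3].

(b) Let $N=3$, move to one of the other two blocks by a fair coin, and take $\tau_t\equiv1$. On vectors with zero sum, $G=2I$ and $D=-\frac16I$. Then $\kappa_j=1/3$ and $\theta_j=11/9$, and (10) is positive definite for $\gamma<3/5$. So all step sizes below $6/11$ are allowed.

(c) Let $N=3$, and take any reversible walk with $C_{ii}=0$ and $C_{ij}>0$ for $i\ne j$. On a move from $i$ to $j$, update the multiplier with probability proportional to $C_{ij}^{-2}$. Then $M_{ij}=C_{ik}C_{jk}/(2\Sigma)$, where $k$ is the third block, and (B) follows from (8).

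## 4 Necessity of the conditions

A *test problem* is a problem (1) with $\mathcal X_i=\mathbb R^m$, $A_i=I$, $b=0$ and $f_i(x_i)=\beta K_ix_i$, where each $K_i+K_i^\top$ is positive definite. Its only solution is $w^*=0$. After rescaling $\lambda$ we may take $\beta=1$.

On a test problem the algorithm is linear, say $w^{t+1}=\mathcal A(\xi_t)w^t$. If $w^0=\varphi(\xi_0)$, the Markov property gives

$$\mathbb E[w^t\mid\xi_t]=(\mathcal T^t\varphi)(\xi_t),\qquad \mathcal T\varphi=R(\mathcal A\varphi).$$

If the spectral radius of $\mathcal T$ exceeds one, then $\limsup_t(\mathbb E\|w^t\|)^{1/t}>1$ for some start.

For $\mathcal G\subseteq[0,1]$, call the schedule *$\mathcal G$-stable* if this spectral radius is at most one for every test problem and every diagonal $\Gamma$ with entries in $\mathcal G$. We first turn stability into a quadratic inequality at each frequency. Then we let the frequency tend to zero and read off (M), (R) and (B).

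Let $z\in\mathbb C$ with $\operatorname{Re}z>0$. A *$z$-mode with step $\gamma$* is a tuple $u^1,\dots,u^N,\lambda\in\mathcal H_{\mathbb C}$ such that, with $s=\sum_ku^k$,

$$(e^z-R)u^k=0\ \text{ outside }\Xi_k\quad(k=1,\dots,N),\qquad (e^z-R)\lambda=-\gamma R_1s. \tag{14}$$

For a mode we write $u=\sum_k1_ku^k$ and $p=\lambda-s$. An operator is *block diagonal* if it commutes with multiplication by each $1_k$. The next lemma adapts the scaling argument of robust control (cf. [14]).

**Lemma 4.1** Let the schedule be $\mathcal G$-stable, and let $\operatorname{Re}z>0$. There is a block diagonal, Hermitian, positive semidefinite operator $Z(z)$ on $\mathcal H_{\mathbb C}$, of trace one, such that

$$\operatorname{Re}\langle Z(z)u,p\rangle\le0 \tag{15}$$

for every $z$-mode with step in $\mathcal G$.

**Proof.** Each mode determines a block diagonal Hermitian operator $H$ such that $\operatorname{tr}(ZH)=\operatorname{Re}\langle Zu,p\rangle$ for all block diagonal Hermitian $Z$. If the convex cone generated by these operators contains no positive definite element, the separation theorem gives $Z(z)$.

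Otherwise there are modes, numbered $l=1,\dots,n$ and with steps $\gamma_l\in\mathcal G$, whose operators have a positive definite sum. For $\varphi\in1_k\mathcal H_{\mathbb C}$ define vectors of $\mathbb C^n$ by

$$\hat u(\varphi)=(\langle u_l,\varphi\rangle)_l,\qquad \hat p(\varphi)=(\langle p_l,\varphi\rangle)_l.$$

The choice $Z=\langle\cdot,\varphi\rangle\varphi$ shows that $\operatorname{Re}\big(\hat p(\varphi)^*\hat u(\varphi)\big)>0$ for $\varphi\ne0$. Hence $\hat u(\varphi)\mapsto\hat p(\varphi)$ is a well-defined, complex linear, strongly monotone map on a subspace of $\mathbb C^n$. Extend it to a strongly monotone map $K_k$ on $\mathbb C^n$, by letting it act as a large multiple of the identity on the orthogonal complement. Evaluation at $\xi\in\Xi_k$ is represented on $\mathcal H_{\mathbb C}$ by an element of $1_k\mathcal H$. So the stacked modes satisfy

$$K_ku^k(\xi)=\lambda(\xi)-s(\xi)\qquad(\xi\in\Xi_k).$$

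Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Consider the test problem with these $K_k$, and use the step $\gamma_l$ in the $l$-th complex coordinate. Put $\psi=(e^{-z}Ru^1,\dots,e^{-z}Ru^N,\lambda)$. The last display and (14) give

$$\mathcal A\psi=(u^1,\dots,u^N,\lambda-\tau\Gamma s)\ne0,\qquad \mathcal T\psi=e^z\psi.$$

Since $|e^z|>1$, this contradicts stability. ∎

The first-order form of (14) at $z=0$ is as follows. A *signal with step $\gamma$* consists of $\alpha\in\mathbb R^N$ with zero sum, $\nu\in\mathbb R$ and $U^1,\dots,U^N,\Lambda\in\mathcal H$ such that, with $S=\sum_kU^k$,

$$\Delta U^k+\alpha_k=0\quad\text{outside }\Xi_k\qquad(k=1,\dots,N), \tag{16}$$

$$\Delta\Lambda+\nu=-\gamma R_1S. \tag{17}$$

For $\gamma=0$ we also require $\Lambda=0$. We write $U=\sum_k1_kU^k$ and $P=\Lambda-S$. A signal is *static* if $\alpha=0$ and $\nu=0$. The signals with a given step form a linear space. For $\gamma>0$, Lemma 2.2(a) shows that every solution of (16) extends to a signal, with $\nu=-\gamma\langle S,\tau\rangle$.

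**Lemma 4.2** Let $\gamma$ be zero, or positive and sufficiently small.

(a) For every signal there are $z$-modes with $u=\alpha+zU+O(|z|^2)$ and $p=\nu+zP+O(|z|^2)$ as $z\to0$.

(b) Every $S\in\mathcal H$ comes from a solution of (16). Necessarily $\alpha_k=\langle\Delta S,1_k\rangle$, and the $U^k$ are unique up to constants.

(c) Every $P\in\mathcal H$ comes from a signal with $\nu=0$, and $P$ determines $S$. As $P$ ranges over $\mathcal B$, $\alpha$ ranges over all vectors with zero sum.

(d) Modulo $\mathcal B$, every element of $\mathcal H$ is the $P$ of some static signal, and also the $U$ of some static signal.

(e) If $\gamma>0$, there is a signal with $\alpha=0$, $\nu=1$, $U\in\mathcal B$ and $P=\chi$, where

$$\Delta\chi+1=R_11/\rho. \tag{18}$$

**Proof.** (a) The functions $\alpha_k+zU^k$ and $\nu+z\Lambda$ satisfy (14) up to $O(|z|^2)$. Let $\gamma>0$. At $z=0$, the linear map that defines (14) is onto $\prod_k(1-1_k)\mathcal H_{\mathbb C}\times\mathcal H_{\mathbb C}$. This follows from Lemma 2.2(a),(b), because adding a constant to $u^1$ changes the mean of $\gamma R_1s$. So the map has a bounded right inverse for small $z$, and a correction of size $O(|z|^2)$ removes the error. For $\gamma=0$, keep $\lambda=0$ and omit the last equation.

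(b) For a given $S$, (16) amounts to $\Delta U^k+\alpha_k=1_k\Delta S$. Apply Lemma 2.2(a), and choose the constants so that $\sum_kU^k=S$.

(c) For $\gamma=0$ we have $S=-P$. If $P\in\mathcal B$, then $\alpha=-L^\top P$ by (9), and $L$ has rank $N-1$. For $0<\gamma\le1$, equation (17) with $\nu=0$ reads

$$\Lambda=R\big((1-\gamma\tau)\Lambda+\gamma\tau P\big).$$

The matrix $R(1-\gamma\tau)$ has spectral radius less than one. So there is a unique solution $\Lambda$, it lies in $\mathcal H$, and its values are averages of values of $P$. Thus $S$ stays bounded as $\gamma\to0$, and $\Delta S=-\Delta P-\gamma R_1S\to-\Delta P$. The map $P\mapsto\alpha$ on $\mathcal B$ therefore keeps rank $N-1$ for small $\gamma$.

(d) For $P$, use (c) and add an element of $\mathcal B$ that cancels $\alpha$. For $U$, solve (16) with $\alpha=0$ and the prescribed values on each $\Xi_k$, using Lemma 2.2(b). If $\gamma>0$, add a constant to $U^1$ so that $\langle S,\tau\rangle=0$.

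(e) Take the $U^k$ constant, with $S=-1/(\gamma\rho)$. ∎

In the next three lemmas the schedule is $\{0,\gamma_*\}$-stable, where $\gamma_*>0$ is small enough for Lemma 4.2, and all signals have step $0$ or $\gamma_*$. Write $\iota=\sqrt{-1}$ and put

$$z=\iota\varepsilon+\varepsilon^3.$$

Let $\varepsilon\downarrow0$ along a sequence on which $Z(z)$ converges. Denote the limit by $Z_0$, and put $c=Z_01$. The main difficulty is to exclude the possibility that $Z_0$ vanishes on the constants.

**Lemma 4.3** We have $c\ne0$.

**Proof.** Suppose that $c=0$. Put $[\varphi,\psi]=\operatorname{Re}\langle Z_0\varphi,\psi\rangle$. This is a positive semidefinite form on $\mathcal H$ with null space $V=\{\varphi\in\mathcal H\mid Z_0\varphi=0\}$. The space $V$ contains $\mathcal B$ and is the direct sum of the spaces $V_k=1_kV$. We show that $V=\mathcal H$, which contradicts $\operatorname{tr}Z_0=1$.

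*Step 1.* Take a signal with $\alpha=0$ or $\nu=0$. Since $Z(z)1\to0$, the modes of Lemma 4.2(a) satisfy

$$\operatorname{Re}\langle Z(z)u,p\rangle=\operatorname{Re}\big(z\langle\alpha P+\nu U,\,Z(z)1\rangle\big)+\varepsilon^2[U,P]+o(\varepsilon^2).$$

For $h\in\mathcal B$ the number $\langle h,Z(z)1\rangle$ is real, so $\operatorname{Re}(z\langle h,Z(z)1\rangle)=O(\varepsilon^3)$. Summing (15) over a finite family of such signals, we conclude that

$$\sum(\alpha P+\nu U)\in\mathcal B\quad\Longrightarrow\quad\sum[U,P]\le0. \tag{19}$$

In particular, $[U,P]\le0$ on the space of static signals with a given step. A static signal with $P\in V$ maximizes this quadratic form. Hence $[U,P']=0$ for the $P'$ of every static signal with the same step. By Lemma 4.2(d),

$$\text{for a static signal,}\qquad P\in V\ \Longrightarrow\ U\in V. \tag{20}$$

*Step 2.* Call a function a *clock* if it is the function $\chi$ of Lemma 4.2(e), or if it equals $U/\alpha$ for a signal with $\nu=0$, $P\in\mathcal B$ and all $\alpha_k\ne0$. We claim that any two clocks $\chi_1,\chi_2$ differ by an element of $V$.

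For the signal behind a clock, $\alpha P+\nu U\in\mathcal B$ and $[U,P]=0$. Let $\varphi\in\mathcal H$ and $\delta\in\mathbb R$. By Lemma 4.2(d), we can add $\delta$ times a static signal to the first signal so that $\alpha P+\nu U$ becomes $\delta\varphi$ modulo $\mathcal B$. Then $[U,P]$ becomes $\delta[\chi_1,\varphi]+O(\delta^2)$. Treat the second signal in the same way, with $-\varphi$ in place of $\varphi$. By (19),

$$\delta[\chi_1-\chi_2,\varphi]+O(\delta^2)\le0\qquad\text{for all }\delta.$$

This proves the claim.

Fix a clock $\chi_0$. It follows that

$$\nu=0,\ P\in V\quad\Longrightarrow\quad U-\alpha\chi_0\in V. \tag{21}$$

Indeed, the claim gives (21) for those $P\in\mathcal B$ with all $\alpha_k\ne0$, and these span $\mathcal B$. For static signals, (21) is (20). By Lemma 4.2(c), the general case is a sum of these two cases.

*Step 3.* For $r\in\mathbb R$ and $v\in V_k$, Lemma 2.2(b) gives a unique $\varphi\in\mathcal H$ with $\varphi=r\chi_0+v$ on $\Xi_k$ and $\Delta\varphi+r=0$ outside $\Xi_k$. Let $Y_k$ be the space of the resulting functions $\Delta\varphi+r$, and let $Y=\bigoplus_kY_k$. The function $\Delta\varphi+r$ has mean $r$, and it vanishes exactly when $r=0$ and $\varphi$ is constant. Hence $\dim Y_k=\dim V_k$.

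Since $\Delta S=\sum_k(\Delta U^k+\alpha_k)$, (21) gives

$$\nu=0,\ P\in V\quad\Longrightarrow\quad\Delta S\in Y. \tag{22}$$

For the step $0$ this says that $\Delta V\subseteq Y$. Both $\Delta V$ and the mean-zero part of $Y$ have dimension $\dim V-1$, so they coincide. Consequently,

$$\varphi\in\mathcal H,\ \Delta\varphi\in Y\quad\Longrightarrow\quad\varphi\in V. \tag{23}$$

*Step 4.* We show that $R_1V\subseteq Y$. Take a signal with step $\gamma_*$, $\nu=0$ and $P\in V$. By (22) and (23), $S\in V$. Hence

$$\gamma_*R_1S=-\Delta(P+S)\in Y.$$

The kernel of $P\mapsto S$ consists of the constants, and $\langle S,\tau\rangle=0$. So these functions $S$, together with $1$, span $V$.

It remains to treat $R_11$. Choose $\psi\in\mathcal H$ with $\Delta\psi+1\in Y$, which is possible because $Y$ has an element of mean one. Let $\varphi_k$ equal $\chi$ on $\Xi_k$ and satisfy $\Delta\varphi_k+1=0$ outside $\Xi_k$. Since $\chi-\chi_0\in V$, we have $\Delta\varphi_k+1\in Y_k$. By (23), $\varphi_k-\psi\in V$, and so $1_k(\chi-\psi)\in V$ for every $k$. Now (18) gives

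$$R_11/\rho=(\Delta\psi+1)+\Delta(\chi-\psi)\in Y.$$

*Step 5.* By Steps 3 and 4 and Lemma 2.2(c), $V_k\subseteq Y_k$. The dimensions agree, so $V=Y$. Therefore $V$ is invariant under $\Delta$ and $R_1$, and hence $V=\mathcal H$. ∎

**Lemma 4.4** The function $c$ is real. After $Z_0$ is multiplied by a positive number, $\langle c,1_k\rangle=1$ for all $k$. Define $\Pi:\mathcal H\to\mathbb R^N$ by $(\Pi\varphi)_k=\langle\varphi,1_kc\rangle$, so that $\Pi h=h$ on $\mathcal B$. Then

$$\langle\Delta\varphi,h\rangle=(\Pi\varphi)^\top Lh\qquad(\varphi\in\mathcal H,\ h\in\mathcal B). \tag{24}$$

Any two signals with the same step and $\nu=\nu'=0$ satisfy

$$\alpha^\top\Pi P'=(\alpha')^\top\Pi P. \tag{25}$$

Moreover, (R) holds.

**Proof.** Apply (15) to the modes of a complex linear combination of signals with a common step and $\nu=0$. Dividing by $\varepsilon$ and passing to the limit, we obtain

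$$\operatorname{Im}\langle\alpha c,P\rangle\le0. \tag{26}$$

We may add any complex multiple of a static signal. So $\langle\alpha c,P'\rangle=0$ whenever $\alpha$ has zero sum and $P'$ comes from a static signal. For the step $0$, these $P'$ are exactly the elements of $\mathcal H$ with $\langle\Delta P',1_k\rangle=0$ for all $k$. Hence for each real $\alpha$ with zero sum there is $h\in\mathbb C^N$ such that

$$\langle\varphi,\alpha c\rangle=\langle\Delta\varphi,h\rangle\qquad\forall\varphi\in\mathcal H.$$

Put $\eta_k=\langle Z_01_k,1_k\rangle\ge0$. The choice $\varphi=1_k$ gives $\alpha_k\eta_k=(Lh)_k$. Summing over $k$, we get $\sum_k\alpha_k\eta_k=0$ for every $\alpha$ with zero sum. So the $\eta_k$ are equal. They are positive by Lemma 4.3, and we normalize them to one. Then $Lh=\alpha$, which determines $h$ up to a constant. This proves (24).

Take $h=1_k$ and $\varphi\in1_k\mathcal H$ in (24). Since $L_{kk}>0$, the number $\langle\varphi,c\rangle$ is real. Hence $c$ is real.

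Complex conjugation of the signal now reverses the sign in (26), so equality holds there. Applying this to the first signal plus $\iota$ times the second gives (25). Finally, take the step $0$ and $P=h$, $P'=h'$ in $\mathcal B$. Then (25) reads $h^\top Lh'=(h')^\top Lh$, which is (R). ∎

**Lemma 4.5** Conditions (B) and (M) hold.

**Proof.** All signals in this proof have step $\gamma_*$. By (24) and Lemma 4.2(b), $\alpha=L\Pi S$.

*The curvature equation.* Take a signal with $\nu=0$, and add to it $\pm\iota$ times the signal of Lemma 4.2(e). For the resulting modes, the term of order zero in (15) is $\operatorname{Re}\langle Z(z)\alpha,\pm\iota\rangle$, which is exactly zero. The term of order $\varepsilon$ is a positive multiple of $\pm\langle U-\alpha\chi,c\rangle$. So this number vanishes. Therefore every solution of (16) satisfies

$$\langle U,c\rangle-\alpha^\top\Pi\chi=\langle S,\tau\rangle/\rho. \tag{27}$$

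Indeed, we have just proved this when $\langle S,\tau\rangle=0$, and adding a constant to $U^1$ changes both sides equally.

The function $\Delta U^k+\alpha_k$ vanishes outside $\Xi_k$ and has mean $\alpha_k$. So (24) gives $L\Pi U^k=\alpha_k(e_k-\pi)$. Similarly, (18) gives $L\Pi\chi=\mu^+-\pi$. Using $\sum_k\alpha_k=0$ and (7), we find

$$\begin{aligned}
\langle U,c\rangle-\alpha^\top\Pi\chi-(\mu^-)^\top\Pi S
&=\sum_k\alpha_k\big[(e_k-\mu^-)^\top G(e_k-\pi)-e_k^\top G(\mu^+-\pi)\big]\\
&=\alpha^\top\big(g-G(\mu^-+\mu^+)\big)\\
&=(\Pi S)^\top(2\kappa-\mu^--\mu^+).
\end{aligned}$$

Together with (27), this yields

$$\langle S,\tau\rangle/\rho-(\mu^-)^\top\Pi S=(\Pi S)^\top(2\kappa-\mu^--\mu^+)\qquad\forall S\in\mathcal H. \tag{28}$$

The left side vanishes for $S\in\mathcal B$. Hence $\mu^-+\mu^+=2\kappa$.

*The symmetry of $D$.* For two signals with $\nu=\nu'=0$, (24) and (17) give

$$\alpha^\top\Pi P'=\langle\Delta P',\Pi S\rangle=-(\Pi S')^\top L\,\Pi S-\gamma_*\langle R_1S',\Pi S\rangle.$$

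So (25) becomes

$$\langle R_1S',\Pi S\rangle=\langle R_1S,\Pi S'\rangle\qquad\text{whenever }\langle S,\tau\rangle=\langle S',\tau\rangle=0. \tag{29}$$

For $S,S'\in\mathcal B$, this says by (9) that the bilinear form of $D$ is symmetric on the hyperplane $(\mu^-)^\top h=0$. Since $D\mathbf 1=D^\top\mathbf 1=0$, the matrix $D$ is symmetric. This proves (B).

*Absence of memory.* Let $\varphi\in\mathcal H$ and $S'=\varphi-\Pi\varphi$. Then $\Pi S'=0$, and (28) gives $\langle R_1S',1\rangle=\langle S',\tau\rangle=0$. By (29), $\langle R_1S',h\rangle=0$ also for every $h\in\mathcal B$ with $(\mu^-)^\top h=0$. Hence it holds for all $h\in\mathcal B$, that is,

$$\langle R_1\varphi,h\rangle=\rho\,(\Pi\varphi)^\top Mh. \tag{30}$$

Let $F\in\mathcal F_t$ be an event on which $i_t=i$, and put $\varphi(\xi)=\mathbb P(F\mid\xi_t=\xi)$. By Lemma 2.2(c),(d), together with (24), (30) and (5),

$$\mathbb P(F)=\langle(\Delta+R_1)\varphi,1_i\rangle=(\Pi\varphi)_i\,(L_{ii}+\rho M_{ii})=(\Pi\varphi)_i\,\pi_i.$$

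The Markov property, (24) and (30) now give

$$\mathbb P(F,\ i_{t+1}=j)=\langle R\varphi,1_j\rangle=\mathbb P(F)\,C_{ij}/\pi_i, \tag{31}$$

$$\mathbb P(F,\ \tau_t=1,\ i_{t+1}=j)=\langle R_1\varphi,1_j\rangle=\mathbb P(F)\,\rho M_{ij}/\pi_i.$$

This is (M). ∎

**Theorem 4.1** Suppose that a schedule does not satisfy all of (M), (R) and (B). Then for every $\beta>0$ and $\gamma_0>0$ there are a test problem, a diagonal $\Gamma$ with entries in $(0,\gamma_0]$ and a start such that

$$\limsup_{t\to\infty}\,(\mathbb E\|w^t\|)^{1/t}>1.$$

In particular, every safe schedule satisfies (M), (R) and (B).

**Proof.** Suppose that the conclusion fails for some $\beta$ and $\gamma_0$. Then the spectral radius of $\mathcal T$ is at most one for all test problems and all diagonal $\Gamma$ with entries in $(0,\gamma_0]$. By continuity, zero entries may be allowed as well. So the schedule is $\{0,\gamma_*\}$-stable for all small $\gamma_*$. Lemmas 4.4 and 4.5 then give (M), (R) and (B), a contradiction. ∎

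We next consider a common step size. Let $t_1<t_2<\cdots$ be the times at which $i_t\ne i_{t-1}$. By the strong Markov property, $(\xi_{t_n})$ is an irreducible Markov chain on the states that can be entered from another block. We call its stationary sequence of blocks the *reduced order*.

**Theorem 4.2** (i) Suppose that the reduced order is not a reversible Markov chain, and let $\beta>0$. There is a single test problem such that, for every sufficiently small $\Gamma$, scalar or not, some start gives

$$\limsup_{t\to\infty}\,(\mathbb E\|w^t\|^2)^{1/t}>1.$$

(ii) A scalar-safe schedule that satisfies (M) also satisfies (R) and (B).

**Proof.** (i) Regard $(\xi_{t_n})$ as a schedule with all flags equal to zero. It satisfies (5), and $R_1=0$. Suppose that it is $\{0\}$-stable. The proofs of Lemmas 4.1–4.4 apply with the step $0$ alone. In Lemma 4.3 we use only clocks of the form $U/\alpha$, and Step 4 is not needed. We obtain (R) and (24). Since $R_1=0$, the derivation of (31) needs only (24). So the reduced order is a reversible Markov chain, contrary to the assumption.

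When $\Gamma=0$, repeated block steps have no effect. Hence there are a test problem and a start for which, with $\Gamma=0$, the original schedule satisfies $\limsup_n(\mathbb E\|w^{t_n}\|)^{1/n}>1$.

The conditional second moments $\mathbb E[w^t(w^t)^\top\mid\xi_t]$ evolve by a linear operator $\mathcal T_2$, which depends continuously on $\Gamma$. Suppose that its spectral radius at $\Gamma=0$ is at most one. Then $\mathbb E\|w^t\|^2=O(t^d)$ for some $d$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\|w^{t_n}\|\le\Big(\sum_t\frac{\mathbb E\|w^t\|^2}{(1+t)^{d+2}}\Big)^{1/2}\big(\mathbb E(1+t_n)^{d+2}\big)^{1/2}.$$

The gaps $t_{n+1}-t_n$ have uniformly geometric tails, so the right side grows only polynomially in $n$. This is a contradiction. Thus the spectral radius of $\mathcal T_2$ exceeds one at $\Gamma=0$, and hence for all small $\Gamma$. The second moments of the deterministic starts span the space on which $\mathcal T_2$ acts, so (i) follows.

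(ii) Under (M), the stationary transition frequencies of the reduced order are proportional to $C_{ij}$ for $i\neq j$. So (i) gives (R). We may represent the schedule by the chain $(i_t,\tau_t,i_{t+1})$, and then $\mathcal H=\mathcal B$.

The schedule is $\{\gamma_*\}$-stable for small $\gamma_*>0$. Define $Z_0$ and $c$ as before. Now $Z_0$ is multiplication by $c$, so $c$ is real, nonnegative and nonzero. For every $\alpha$ with zero sum there is a signal with this $\alpha$ and $\nu=1$. The limit of (15) for its modes is $\sum_k\alpha_k\pi_kc_k\le0$. Hence $c_k=1/\pi_k$ after normalization, and (24) reduces to (9). The proofs of (25) for the step $\gamma_*$ and of Lemma 4.5 use nothing else about the step $0$. They give (B). ∎

**Corollary 4.1** In each of the following cases, a schedule is safe if and only if it satisfies (M), (R) and (B):

(a) $N=2$;

(b) $N=3$, and no block is ever updated twice in a row;

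(c) every block is, with positive probability, updated just before or just after a multiplier step.

**Proof.** By Theorems 3.1 and 4.1, it suffices to deduce $\kappa>0$ from (R) and (B). In case (a) this is Lemma 2.1, and in case (c) it is immediate from (B). In case (b), suppose that $\kappa_i=0$. By (8), $C_{jk}=0$ for the other two blocks $j,k$. By (B), row $i$ and column $i$ of $M$ vanish. So $M$ is diagonal, which is impossible in case (b). ∎

**Corollary 4.2** (a) Let $N\ge3$. If a schedule updates every block at least once in every window of some fixed length, then the conclusion of Theorem 4.2(i) holds. This includes all deterministic periodic schedules and randomly permuted sweeps.

(b) Let $N=2$. The safe deterministic schedules are the classical ADM, in either order, and the version with a multiplier step after each of the two block steps.

(c) Independent sampling of the blocks from a fixed positive distribution, with a multiplier step after each block step, is scalar-safe if and only if the distribution is uniform.

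**Proof.** (a) A reversible chain can alternate between two neighbouring blocks for an arbitrarily long time.

(b) By (M), each block has a fixed flag and a fixed successor. This leaves the listed schedules, and they satisfy (R) and (B).

(c) Here $C=M=\pi\pi^\top$ and $D=0$. The effective resistance between distinct blocks $i$ and $j$ is $1/\pi_i+1/\pi_j$, so $2\kappa_i=1-(N-2)\pi_i$. Thus (B) holds exactly when $\pi_i=1/N$ for all $i$. Apply Theorems 3.1 and 4.2(ii). ∎

## 5 Conclusions

A finite-state schedule of plain ADM steps is safe only if it is a memoryless reversible walk whose multiplier steps satisfy (B). If in addition the curvature is positive, the schedule is safe, and (13) shows that it is already a descent method in expectation.

Three questions are not settled here. First, we have not decided the schedules that satisfy (M), (R) and (B) but have $\kappa_i=0$ for some $i$. For three blocks, these are the walks on a path that update the multiplier only between two consecutive steps on an end block, equally often at both ends. Second, our proof that the timing of the multiplier steps must be memoryless uses two different step sizes in $\Gamma$; for $\Gamma=\gamma I$ we have only Theorem 4.2. Third, for random schedules our counterexamples show exponential growth of moments, and we do not claim almost sure divergence.
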